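\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Property}{Property}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rk}{rk}

\title{Unique Rational Expectations in Empirical Bayes\\ without General Position}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dardanoni and Demichelis describe the nonparametric empirical Bayes estimator as a stable fixed point of Bayesian updating, and prove that it is unique when the likelihood matrix is in general position. This assumption fails in the independent binomial model of discrimination. We show that sampling noise in the counts can take its place. For any likelihood matrix and large samples, we weaken the assumption and lower the bound on the support, in terms of the numerical rank of the matrix. For products of binomials or multinomials with $L$ trials and $d$ parameters, we remove the assumption, on grids and on the continuum, under a condition on the location of rare cells. Uniqueness then holds with probability at least $1-1/N$ for sample sizes $N$ from polynomial to exponential in $L$. Without rare cells the estimator has $O((L\log N)^{d/2})$ atoms. This order and the exponential threshold are both sharp.
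\end{abstract}

\section{Introduction}

Empirical Bayes (EB) analysis, which goes back to Robbins \cite{Rob}, uses the outcomes of many units to learn the distribution of their latent types, and then treats that distribution as a prior. In the nonparametric version the prior is usually the maximum likelihood estimator (NPMLE). When the maximizer is not unique, two analysts with the same model and data can report different posteriors.

Dardanoni and Demichelis \cite{DD} interpret the NPMLE as a rational expectations prior: updating reproduces it, and does not favor any type it excludes. Their main theorem concerns $J$ types and $I$ outcome cells, of which $\bar I$ are observed. Suppose that some cell is empty and that any $\bar I+1$ columns of the likelihood matrix, restricted to the observed cells, are affinely independent. Then this prior is unique and has at most $\bar I$ atoms. If no cell is empty, they require all $J$ columns to be independent. As they point out, the theorem does not apply to the independent binomial model of Kline and Walters \cite{KW}, whose identification problems are studied in \cite{GIS}. They obtain uniqueness by changing the model.

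Other results leave this case open. For a scalar type, uniqueness is understood through total positivity \cite{LR}, with binomial mixtures treated in \cite{Wood}, and Polyanskiy and Wu \cite{PW} give logarithmic bounds on the support. For vector types, recent progress centers on Gaussian mixtures. Wang \cite{Wang} proves uniqueness for almost every data set by differentiating with respect to the observations, which is not possible for counts. Han, Shen and Wu \cite{HSW} bound the support by combining polynomial approximation with small-ball estimates, and ask about other exponential families. Jiang \cite{Jiang} bounds the support of extreme maximizers by an effective dimension, for any positive kernel, after giving the observations continuous random weights.

We keep both the model and the ordinary estimator, and use the randomness already present in the integer counts. Theorem~\ref{th:finite} applies to any likelihood matrix and contains the theorem of \cite{DD}. In large samples it replaces $\bar I$, in both the hypothesis and the conclusion, by a quantity governed by the numerical rank of the matrix. Its support bound is a counterpart of Jiang's that needs no reweighting. Our main result, Theorem~\ref{th:counts}, dispenses with general position in binomial and multinomial models of every dimension. It does not require an empty cell, a finite type space or a correctly specified model. Theorem~\ref{th:sharp} shows that its support bound and its upper limit on the sample size are sharp up to constants. The proofs are collected in the Appendix.

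\section{Setting}

Let $\cI$ be a set of $I$ cells and $T$ a compact metric space of types. A unit of type $t$ falls in cell $i$ with probability $F_i(t)$, where $F:T\to\Delta_{I-1}$ is continuous. We observe $N$ independent draws from a distribution $f$ on $\cI$. We do not assume that $f$ is a mixture, only that each cell with $f_i>0$ has $F_i(t)>0$ for some $t\in T$. Let $b$ be the vector of counts and $\beta=b/N$. Let $\bar\cI=\{i:b_i>0\}$ and $\bar I=|\bar\cI|$.

A prior $\pi$ on $T$ predicts the cell probabilities $\tau=\int F\,d\pi$. When $\tau_i>0$ on $\bar\cI$, put
\[
w_i=\beta_i/\tau_i\quad(i\in\bar\cI),\qquad w_i=0\quad(i\notin\bar\cI).
\]
The average of the $N$ posteriors is $\ip{w}{F(t)}\,d\pi(t)$. The two requirements of \cite{DD} therefore read as follows.

\begin{Property}[Coherence]
$\ip{w}{F(t)}=1$ for every $t$ in the support of $\pi$.
\end{Property}
\begin{Property}[Stability]
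$\ip{w}{F(t)}\le 1$ for every $t\in T$.
\end{Property}

A prior with both properties is a \emph{stable fixed point}. The next lemma is classical \cite{Lin}; see also \cite[Lemma 1]{DD}.

\begin{Lemma}\label{lm:ml}
The stable fixed points are exactly the maximizers of $\sum_{i\in\bar\cI}\beta_i\log\tau_i$. At least one exists. They all have the same $\tau_i$ for $i\in\bar\cI$, and hence the same $w$.
\end{Lemma}

All stable fixed points are thus supported on the \emph{contact set}
\[
Z^*=\{t\in T:\ip{w}{F(t)}=1\}.
\]

Fix $\eta\in(0,1/2]$. Call a cell \emph{thick} if $f_i\ge\eta$ and $\max_{t\in T}F_i(t)\ge\eta$, and \emph{thin} otherwise. The threshold $\eta$ is a device of the analysis and plays no part in the estimator. Thin cells may be empty or observed.

\section{Results}

\subsection{Finitely Many Types}

Let $T$ have $J$ elements, and write $\bar F(t)=(1,F_i(t)\mid i\in\bar\cI)$.

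\begin{Assumption}[General position of order $k$]\label{as:gp}
For every set $Z$ of at most $k+1$ types, the vectors $\bar F(t)$, $t\in Z$, are linearly independent.
\end{Assumption}

The hypothesis of \cite{DD} amounts to general position of order $\bar I$. To lower the order, restrict the columns $F(t)$ to the thick cells. Let $\rho$ be their \emph{numerical rank}: the least dimension of a linear subspace within Euclidean distance $1/N$ of all of them. Let $E$ be the number of thin cells that are observed.

\begin{Theorem}\label{th:finite}
There is an absolute constant $C$ with the following property. If $N\ge (J/\eta)^C$, then with probability at least $1-1/N$ the two statements below hold for
\[
k=\min\{\bar I,\ 2(\rho+E+1)\}.
\]
\begin{enumerate}
\item[(i)] Every extreme point of the set of stable fixed points has at most $k$ atoms.
\item[(ii)] Under general position of order $k$, the stable fixed point is unique.
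\end{enumerate}
For $k=\bar I$ both statements hold for every sample of every size.
\end{Theorem}

The last sentence is the theorem of \cite{DD}. The improvement can be large: if $T\subset\R^d$ and $F$ is within $1/N$ of a polynomial map of degree $m$, then $\rho\le\binom{m+d}{d}$, whatever the number of cells. The theorem also applies when $J>I$ and no cell is empty, a case in which general position of order $\bar I$ is impossible.

\subsection{Binomial and Multinomial Counts}

Suppose that each unit undergoes $L\ge2$ trials in each of several groups, all independent given its type. A trial in group $g$ has $d_g+1\ge2$ possible categories. Put $d=\sum_g d_g$. We omit one category in each group when choosing coordinates. The category probabilities then range over a product of simplices $\Theta\subset\R^d$, and the cells are the points $x$ of $\cI=L\Theta\cap\mathbb Z^d$. The likelihood $F_x(t)$ is a product of multinomial probabilities. The Kline--Walters model has two groups with two categories each, so $\Theta=[0,1]^2$.

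\begin{Example}\label{ex:fail}
In the Kline--Walters model, any $L+2$ types with the same second coordinate have dependent vectors $\bar F(t)$. General position of order $L+1$ therefore fails on every product grid with at least $L+2$ points per side.

Uniqueness itself can fail, even with empty cells. Let $T=\Theta$ and
\[
u_x=\frac{x_1(x_1-1)+x_2(x_2-1)}{L(L-1)}-\frac{2x_1x_2}{L^2},
\qquad\text{so that}\qquad \ip{u}{F(t)}=(t_1-t_2)^2 .
\]
The function $u$ is strictly convex. Its values at the corners show that $u\le1$, with equality only at $(L,0)$ and $(0,L)$. Let $\tau$ be generated by the uniform prior on the diagonal, and set $\beta_x=(1-u_x)\tau_x$. This is a rational probability vector with exactly two empty cells. Every prior on the diagonal that shares the first $2L$ moments of the uniform one has $\ip{w}{F(t)}=1-(t_1-t_2)^2$, and so is a stable fixed point. $\triangle$
\end{Example}

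No uniqueness theorem for these models can therefore cover all samples. We show that the exceptional samples are rare, under the following assumption.

\begin{Assumption}\label{as:counts}
(a) The compact set $T\subset\Theta$ is a union of $J$ pieces, each of them relatively open in an affine subspace of $\R^d$.
(b) The thin cells are contained in a union of $r\ge1$ axis-parallel cubes of $\mathbb Z^d$ with $s\ge1$ points per side.
\end{Assumption}

Single points are pieces, so (a) holds for \emph{every} set of $J$ types. It also holds for the continuum $T=\Theta$, whose pieces are the relative interiors of its $J\le4^d$ faces. If there are no thin cells, (b) holds with $r=s=1$.

\begin{Theorem}\label{th:counts}
There are constants $C,c>0$, depending only on $d$, with the following property. Suppose that Assumption~\ref{as:counts} holds and that
\begin{equation}\label{eq:range}
N\ge (JL/\eta)^C,\qquad r\big(\sqrt{L\log N}+rs\big)\le cL .
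\end{equation}
Then, with probability at least $1-1/N$, the stable fixed point is unique and has at most
\[
C\big((L\log N)^{d/2}+rs^d\big)
\]
atoms.
\end{Theorem}

Without thin cells, $\bar I$ is of order $L^d$. For $N$ polynomial in $L$, the support bound is then the square root of the bound $\bar I$, up to a logarithmic factor.

The reason for uniqueness is the following. Every mixture $\tau$ is very close to a polynomial of low degree in $x$, so it cannot absorb sampling noise in the other directions. A contact set that is too crowded for polynomial interpolation would also prevent $w$ from absorbing noise in many of those directions. Since $\beta_i=w_i\tau_i$, few samples can meet both constraints.

\begin{Example}\label{ex:hole}
Take the Kline--Walters model with $T=\Theta$, and let $f$ come from a fixed prior. If this prior dominates a positive multiple of the uniform distribution, no cell is thin for a suitable $\eta$ of order $L^{-2}$. The theorem then applies from polynomial to exponential sample sizes. The prior may have atoms, or put mass on the diagonal of non-discriminating employers.

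Now let the prior be uniform outside a central square of small side $\epsilon$. We have $F_x(x/L)\ge1/I$ and $|\nabla F_x|=O(L)$. Hence $f_x\ge L^{-O(1)}$ whenever $x/L$ is outside that square. The theorem applies with $r=1$ and $s\le\epsilon L+1$. If $\log N=o(L)$, a fixed fraction of the cells is empty with probability tending to one. $\triangle$
\end{Example}

The conclusion can also be stated without a sampling model.

\begin{Corollary}\label{cor:tables}
There are $C,c>0$, depending only on $d$, such that the following holds for $T=\Theta$ and $L^C\le N\le e^{cL}$. Among all tables of counts with total $N$, the fraction with more than one stable fixed point is at most $N^{-c}$.
\end{Corollary}

\subsection{Sharpness}

\begin{Theorem}\label{th:sharp}
Let $T=\Theta$ and let $f$ be generated by the uniform prior on $\Theta$. There are $C,c>0$, depending only on $d$, such that each of the following holds with probability at least $1-1/N$.
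\begin{enumerate}
\item[(i)] If $L^C\le N\le e^{cL}$, the stable fixed point is unique, and its number of atoms lies between $c(L\log N)^{d/2}$ and $C(L\log N)^{d/2}$.
\item[(ii)] If $N\ge e^{CL}$, there is a continuum of stable fixed points.
\end{enumerate}
\end{Theorem}

The uniform prior is not identified by $f$ for any $L$. Yet, from polynomial sample sizes onward, this does not show up as multiplicity of the estimator until $\log N$ is of order $L$. For $d=1$, the scale $\sqrt{L\log N}$ also appears in the estimation rates of \cite{VKVK}.

\begin{Remark}
The constants have not been optimized, and the theorems say nothing about the particular table with $L=4$ and $N=799$ examined in \cite{DD}. We do not claim that the lower bound on $N$ or the restriction on thin cells in \eqref{eq:range} is necessary. For large $L$, these conditions exclude data from a fixed prior supported away from the boundary of $\Theta$.
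\end{Remark}

\section{Appendix: Proofs}

We write $|\cdot|$ for the Euclidean norm and $P_H$ for the orthogonal projection on a subspace $H$. Products and quotients of vectors are taken coordinatewise. Put
\[
M=(JL/\eta)\log N,
\]
with $L=1$ in the setting of Theorem~\ref{th:finite}. The notation $X\preceq Y$ means $X\le M^{O(1)}Y$. The exponents $O(1)$ depend only on $d$, and are absolute for Theorem~\ref{th:finite}. They never depend on $C$. Since $N\ge(JL/\eta)^C\ge2^C$, taking $C$ large ensures that $M\ge2$ and that $N$ exceeds any prescribed power of $M$. We use this without further comment. There are at most $1/\eta\le M$ thick cells.

Let $\sigma=\sqrt{(\log N)/N}$. Call a sample \emph{typical} if $|\beta_i-f_i|\le\sigma$ in every thick cell. By Hoeffding's inequality,
\begin{equation}\label{eq:typ}
\Pr(\text{the sample is not typical})\le 2MN^{-2}\le 1/(2N).
\end{equation}
A typical sample has $\beta_i\ge\eta/2$ in every thick cell, so all thick cells are observed.

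Fix any values of the counts in the thin cells that have positive probability. Let $\Pr'$ be the conditional probability given these counts, and let $\cS$ be the set of typical samples that have them. The bounds below are uniform in the fixed counts.

\subsection{An anti-concentration inequality}

In this subsection, vectors are restricted to the thick cells unless stated otherwise. For $b,b'\in\cS$ write $\delta\beta=\beta-\beta'$, $\delta w=w-w'$ and $\delta\tau=\tau-\tau'$, where $w,\tau$ and $w',\tau'$ belong to the respective stable fixed points. From $\beta=w\tau$ and $\beta'=w'\tau'$ we get
\begin{equation}\label{eq:split}
\delta\beta/w=(\tau'/w)\,\delta w+\delta\tau .
\end{equation}

\begin{Lemma}\label{lm:mono}
For $b,b'\in\cS$ we have $\eta/2\le w_i\le1/\eta$ in every thick cell, and
\begin{equation}\label{eq:mono}
\tfrac12\eta^3|\delta w|^2\le\ip{\delta w}{\delta\beta/w}.
\end{equation}
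In particular $|\delta w|\le\omega:=8\eta^{-9/2}\sigma\preceq N^{-1/2}$.
\end{Lemma}

\begin{proof}
We have $w_i\ge\beta_i\ge\eta/2$. Stability at a type with $F_i(t)\ge\eta$ gives $w_i\le1/\eta$. The same bounds hold for $w'$. Hence $\tau'_i\ge\eta^2/2$ and $\tau_i'/w_i\ge\eta^3/2$.

Choose a stable fixed point for each sample, and sum for the moment over all cells. We have $\sum w_i\tau_i=\sum w_i'\tau_i'=1$. Stability gives $\sum w_i\tau'_i\le1$ and $\sum w'_i\tau_i\le1$. Therefore
\[
\sum_{i\in\cI}(w_i-w_i')(\tau_i-\tau_i')\ge0 .
\]
An empty thin cell contributes $0$ to this sum. An observed thin cell contributes $-\beta_i(\tau_i-\tau_i')^2/(\tau_i\tau_i')\le0$. Thus $\ip{\delta w}{\delta\tau}\ge0$ on the thick cells. Pairing \eqref{eq:split} with $\delta w$ gives \eqref{eq:mono}. The last claim follows from Cauchy--Schwarz and $|\delta\beta|\le2\sigma\eta^{-1/2}$.
\end{proof}

The next lemma says that $w$ and $\tau$ are unlikely to be both pinned down along one subspace. Its proof uses the familiar device of packing disjoint translates of an event.

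\begin{Lemma}\label{lm:anti}
Let $H$ be a subspace of dimension $n\ge2$, let $\Gamma\ge1$, and let $\cB\subset\cS$. Suppose that
\[
|P_H\delta w|\le\Gamma/N\quad\text{and}\quad |P_H\delta\tau|\le\Gamma/N\qquad\text{for all }b,b'\in\cB .
\]
Then $\Pr'(\cB)\le\big(M^{O(1)}\Gamma/\sqrt N\big)^{n-1}$.
\end{Lemma}

\begin{proof}
Fix $b^0\in\cB$, with associated vector $w^0$. The space $\{w^0h:h\in H\}$ contains a subspace $V$ of dimension $n-1$ whose vectors have coordinate sum zero. Let $R=\sqrt N/M^3$. For a number $D$ to be chosen, take a maximal $D$-separated subset $\mathcal N$ of the ball of radius $R$ in $V$. By comparing volumes, $|\mathcal N|\ge(R/D)^{n-1}$. Round each $v\in\mathcal N$ to an integer vector $\tilde v$ with sum zero and $|\tilde v_i-v_i|\le1$. Adding $\tilde v$ to a sample changes neither $N$ nor the thin counts.

\emph{The translates have comparable probability.} For $b\in\cB$ and $\mu_i=Nf_i\ge N/M$,
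\[
\frac{\Pr'(b+\tilde v)}{\Pr'(b)}=\prod_i\frac{\mu_i^{\tilde v_i}\,b_i!}{(b_i+\tilde v_i)!}.
\]
Here $|b_i-\mu_i|\le\sqrt{MN}$ and $|\tilde v_i|\le\sqrt{MN}$, so all the counts are positive. The right side is a product of $\sum_i|\tilde v_i|\le2\sqrt M R$ factors $(j/\mu_i)^{\pm1}$, each with $|j/\mu_i-1|\le2M^{3/2}/\sqrt N\le1/2$. Its logarithm is at most $8M^2R/\sqrt N\le4$ in absolute value. Hence $\Pr'(\cB+\tilde v)\ge e^{-4}\Pr'(\cB)$.

\emph{The translates are disjoint.} Suppose that $b+\tilde v=b'+\tilde v'$ with $b,b'\in\cB$. Write $(v'-v)/N=w^0h$ with $h\in H$. Then $|h|\preceq N^{-1/2}$ and $|\delta\beta-w^0h|\preceq1/N$. Lemma~\ref{lm:mono} gives $|w-w^0|\preceq N^{-1/2}$, so
\[
\delta\beta/w=h+\zeta\qquad\text{with }|\zeta|\preceq1/N .
\]
Let $\theta=\max\{\Gamma/N,|\zeta|\}\preceq\Gamma/N$. Projecting \eqref{eq:split} on $H$ gives
\[
|h|\le2\theta+(2/\eta)|\delta w| .
\]
By \eqref{eq:mono} and the hypothesis on $P_H\delta w$,
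\[
\tfrac12\eta^3|\delta w|^2\le\theta|h|+\theta|\delta w|\le2\theta^2+(3/\eta)\,\theta\,|\delta w| .
\]
It follows that $|\delta w|\preceq\theta$, then that $|h|\preceq\theta$, and finally that $|v-v'|\preceq\Gamma$. Choose $D=M^{O(1)}\Gamma$ larger than this last bound. Then $v=v'$.

The two steps give $(R/D)^{n-1}e^{-4}\Pr'(\cB)\le1$, which is the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{th:finite}}

Restrict all columns to $\bar\cI$, and let $k^*$ be the rank of $\{F(t):t\in Z^*\}$. We first show that (i) and (ii) hold for every $k\ge k^*$. The stable fixed points are the nonnegative measures on $Z^*$ that reproduce the fitted values on $\bar\cI$. Such a measure automatically has mass one, since $\ip{w}{F(t)}=1$ on $Z^*$. An extreme point of this polytope uses linearly independent columns, which gives (i).

The same identity shows that the vectors $\bar F(t)$, $t\in Z^*$, also have rank $k^*$. General position of order $k\ge k^*$ then forces $|Z^*|\le k$ and makes these vectors independent. This gives (ii). Since $k^*\le\bar I$ always holds, the last sentence of the theorem follows.

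It remains to bound the probability that $k^*>2(\rho+E+1)$. On $\cS$, both $\bar\cI$ and $E$ are fixed. Put $p=\rho+E+2$. We have $p\ge3$, because $\rho\ge1$ if there is a thick cell, and $E\ge1$ otherwise. If $k^*>2(\rho+E+1)$, then $Z^*$ contains a set $Z$ of $2p-1$ types with independent columns.

Fix such a $Z$, and let $U$ be a subspace as in the definition of $\rho$. In the span of the columns of $Z$, consider the vectors that vanish on the observed thin cells and whose thick part is orthogonal to $U$. They form a space of dimension at least $2p-1-E-\rho=p+1$. Let $H$ be a subspace of it of dimension $p+1$.

Let $\cB=\{b\in\cS:Z\subset Z^*\}$. Any two samples in $\cB$ have $P_H\delta w=0$, since both satisfy $\ip{w}{F(t)}=1$ on $Z$. Also $|P_H\tau|\le1/N$ for every mixture $\tau$. Lemma~\ref{lm:anti} applies with $\Gamma=2$. A union bound over $Z$ gives
\[
{\Pr}'\big(b\in\cS,\ k^*>2(\rho+E+1)\big)\le J^{2p}\big(M^{O(1)}/\sqrt N\big)^p\le N^{-2p/5}\le\frac1{2N}.
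\]
Averaging over the thin counts and adding \eqref{eq:typ} completes the proof. \qed

\subsection{Polynomial structure of the count models}

Let $\Pi_m$ be the space of polynomials on $\R^d$ of total degree at most $m$, and let $U_m\subset\R^{\cI}$ consist of their restrictions to the cells. Let $\mathcal V$ be the space of polynomials of degree at most $L$ in the variables of each group, so that $\Pi_L\subset\mathcal V\subset\Pi_{dL}$. Define $B:\R^{\cI}\to\mathcal V$ by
\[
(Bu)(t)=\ip{u}{F(t)} .
\]
Let $G_0$ be the uniform prior on $\Theta$. It gives each cell probability $1/I$, and $I\le(L+1)^d$. Give $\R^{\cI}$ the norm $\|u\|=|u|/\sqrt I$, and give $\mathcal V$ the norm $\|\cdot\|$ of $L^2(G_0)$. The next lemma rests on the spectrum of the Bernstein--Durrmeyer operator \cite{Der}, whose short computation we recall.

\begin{Lemma}\label{lm:spec}
The map $B$ is bijective, and $BU_m=\Pi_m$ for $m\le L$. There is a constant $C_0$, depending only on $d$, such that for $m\le L$:
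\begin{enumerate}
\item[(a)] $\sup_\Theta|Q|\le C_0L^d\|Q\|$ for all $Q\in\mathcal V$;
\item[(b)] for $t\in\Theta$, the Euclidean distance from $F(t)$ to $U_m$ is at most $C_0L^de^{-m^2/(8dL)}$;
\item[(c)] $\|u\|\le e^{C_0m^2/L}\|Bu\|$ for $u\in U_m$, and $\|u\|\le e^{C_0L}\|Bu\|$ for all $u$.
\end{enumerate}
\end{Lemma}

\begin{proof}
On a convex body, the gradient of a polynomial $Q$ of degree $n$ is bounded by $4n^2\sup|Q|$ divided by the minimal width of the body \cite{Wil}. For $Q\in\mathcal V$, it follows that $|Q|$ is at least half its maximum on a homothetic copy of $\Theta$, inside $\Theta$, with ratio of order $L^{-2}$. This proves (a).

Let $\alpha\in\cI$ be a multi-index, with degree $j_g$ in group $g$ and total degree $|\alpha|$. By the formula for multinomial factorial moments, $B$ sends the falling factorial monomial of index $\alpha$ to
\[
t^\alpha\prod_g L(L-1)\cdots(L-j_g+1).
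\]
The $I$ monomials $t^\alpha$ form a basis of $\mathcal V$, which proves the first sentence of the lemma.

The adjoint $(B^*Q)_x=I\int QF_x\,dG_0$ is a posterior mean under a product of Dirichlet laws. It sends $t^\alpha$ to the product of the rising factorials $(x_a+1)\cdots(x_a+\alpha_a)$, divided by $\prod_g(L+d_g+1)\cdots(L+d_g+j_g)$. Hence $B^*B$ is triangular in the basis $x^\alpha$ ordered by degree, with diagonal entries
\[
\lambda_\alpha=\prod_g\prod_{i=0}^{j_g-1}\frac{L-i}{L+d_g+1+i}.
\]
It is self-adjoint and preserves $U_m$. Its eigenvalues on $U_m$ are the $\lambda_\alpha$ with $|\alpha|\le m$, and those on $U_m^\perp$ are the remaining ones.

Each factor is at most $1-(i+1)/(L+1)$. Thus
\[
\lambda_\alpha\le \exp\Big(-\sum_g j_g^2/(4L)\Big)\le e^{-|\alpha|^2/(4dL)}.
\]
If $u\perp U_m$ and $|u|=1$, then $\|Bu\|\le e^{-m^2/(8dL)}$. Applying (a) to $Bu$ proves (b).

For (c), consider the reciprocal of the product belonging to group $g$. If $j_g\le L/2$, it is at most $\exp\big(\sum_{i<j_g}2(d+1+2i)/L\big)$. If $j_g>L/2$, it is at most $\binom{2L+d_g}{L}\le2^{2L+d}$. In both cases it is $e^{O(j_g^2/L)}$. Hence $1/\lambda_\alpha\le e^{O(|\alpha|^2/L)}$, and (c) follows because $|\alpha|\le dL$.
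\end{proof}

\subsection{Proof of Theorem~\ref{th:counts}}

We use two published results.
\begin{itemize}
\item \emph{Matroid partition} \cite{EF}. Let $n$ matroids on a finite set $Y$ have rank functions $\rk^{(1)},\dots,\rk^{(n)}$. If $|Z|\le\sum_j\rk^{(j)}(Z)$ for every $Z\subset Y$, then $Y$ can be partitioned into $n$ possibly empty sets, the $j$th of which is independent in the $j$th matroid.
\item \emph{Sign patterns} \cite{War,PR}. A list of $n\ge1$ real polynomials of degree at most $D\ge1$ in $q$ variables takes at most $(50Dn)^q$ sign vectors in $\{-,0,+\}^n$.
\end{itemize}
The idea of obtaining interpolating polynomials from a matroid partition is borrowed from Nagel and Trok \cite{NT}.

By Lemma~\ref{lm:spec}(b) and $N\ge L$, we can take $m=\lceil C_1\sqrt{L\log N}\,\rceil$, with $C_1$ depending only on $d$, so that every $F(t)$ is within $1/N$ of $U_m$. Put
\[
m'=2ds,\qquad \kappa=4(d+1),\qquad \Lambda=\kappa\big(m+1+r(m'+1)\big).
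\]
For $c$ small, \eqref{eq:range} gives
\begin{equation}\label{eq:room}
(r+1)(\Lambda+1)+rs\le L .
\end{equation}
In particular $m\le L$, as Lemma~\ref{lm:spec} requires, and $2\Lambda+1\le L$.

For a finite $Z\subset T$, let $\rk_n(Z)$ be the dimension of the space of restrictions of $\Pi_n$ to $Z$. This is the rank function of a linear matroid. Call $Z$ \emph{crowded} if
\[
|Z|>\kappa\,\phi(Z),\qquad\text{where }\phi(Z)=\rk_m(Z)+r\rk_{m'}(Z).
\]
A crowded set has more than $2\kappa\ge16$ points. Steps 1--4 show that $Z^*$ is unlikely to contain a crowded set. Step 5 deduces the theorem.

\medskip\noindent\textbf{Step 1: interpolation.}
\emph{If a finite set $Y$ has no crowded subset and $t\notin Y$, then some $Q\in\Pi_\Lambda$ vanishes on $Y$ and has $Q(t)=1$.}

By matroid partition, $Y$ splits into $\kappa$ sets independent for $\rk_m$ and $\kappa r$ sets independent for $\rk_{m'}$. Let $X$ be one of them, independent for $\rk_n$. Choose an affine function $\ell$ that vanishes at $t$ and nowhere on $X$. By independence, some $Q_X\in\Pi_n$ equals $1/\ell$ on $X$. Then $1-\ell Q_X$ has degree at most $n+1$, vanishes on $X$ and equals one at $t$. Let $Q$ be the product of these polynomials.

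\medskip\noindent\textbf{Step 2: a minimal crowded set imposes many constraints.}
Fix affine coordinates on each piece of $T$, and assign every type to one piece that contains it. Let $Z=\{t_1,\dots,t_k\}$ be crowded and minimal under inclusion. Let $q\le dk$ be the sum of the dimensions of the pieces of $t_1,\dots,t_k$. Form the $I\times(k+q)$ matrix $A$ whose columns are the vectors $F(t_l)$ and the derivatives of $F$ at $t_l$ in the coordinates of its piece. The vector $A^\top u$ lists the values and the corresponding derivatives of $Bu$ on $Z$.

Step 1, applied to $Z\setminus\{t_l\}$, gives $Q_l\in\Pi_\Lambda$ equal to one at $t_l$ and zero on the rest of $Z$. The sums $\sum_lQ_l^2\ell_l$, with $\ell_l$ affine, take arbitrary values and gradients on $Z$. They lie in $\Pi_L\subset\mathcal V$. Hence $A^\top$ is onto, and $A$ has rank $k+q$.

Let $U$ be the span of $U_m$ and the coordinate vectors of the thin cells. Define
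\[
H_Z=\operatorname{range}(A)\cap U^\perp=A\ker(P_UA),
\]
and write $P_Z$ for the projection on $H_Z$.

Consider the cells in one of the $r$ cubes. Let $\mu$ be the product of all the category probabilities, including the omitted ones, each raised to its least count over those cells. For each such cell, $F_x/\mu$ is a polynomial of degree at most $\sum_g2d_g(s-1)\le m'$. Consequently
\[
BU\subset\Pi_m+\mu_1\Pi_{m'}+\dots+\mu_r\Pi_{m'}
\]
for certain polynomials $\mu_1,\dots,\mu_r$.

The space $\Pi_n$ is closed under differentiation, so the values and gradients of its members on $Z$ form a space of dimension at most $(d+1)\rk_n(Z)$. By the product rule, the same bound holds for $\mu\Pi_n$. Therefore
\[
\operatorname{rank}(P_UA)=\dim A^\top U\le(d+1)\phi(Z)<k/4 .
\]
Since $k>16$, this gives
\begin{equation}\label{eq:dim}
\dim H_Z-1\ge q+k/2 .
\end{equation}

Vectors in $H_Z$ vanish on the thin cells, so $P_Z$ involves only thick coordinates. We claim that
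\begin{equation}\label{eq:pin}
|P_Z\tau|\le1/N\ \text{ for every mixture }\tau,\qquad\text{and}\qquad P_Zw=0\ \text{ if }Z\subset Z^* .
\end{equation}
The first statement follows from $H_Z\perp U_m$. For the second, the function $B(w-\mathbf 1)=\ip{w}{F}-1$ is nonpositive on $T$ and zero on $Z$. Its derivatives along the pieces therefore vanish on $Z$, so $A^\top(w-\mathbf 1)=0$. Since $\mathbf 1\in U_m$, we get $P_Zw=0$.

\medskip\noindent\textbf{Step 3: the constraints fall into few classes.}
The projection $P_Z$ can vary rapidly when points of $Z$ are close together. We therefore count sign patterns instead of discretizing the points. Fix $k$, the ordered list of the $k$ pieces, and the rank of $P_UA$. For each $k$ there are at most $kJ^k$ choices. The set $Z$ is then described by coordinates $\xi\in\R^q$, and the entries of $A$ are polynomials in $\xi$ of degree at most $dL$.

For a positive semidefinite $n\times n$ matrix $S$ of given rank $j$, put $\chi_S(z)=\det(z\,\mathrm{Id}+S)/z^{n-j}$. Diagonalizing $S$ shows that
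\[
\chi_S(0)>0,\qquad P_{\ker S}=\chi_S(-S)/\chi_S(0).
\]
The numerator and denominator are polynomials of degree at most $n$ in the entries of $S$. Apply this first to $S_1=A^\top P_UA$, and then to $S_2=A\chi_{S_1}(-S_1)A^\top$, whose range is $H_Z$. Both matrices have fixed rank and size at most $I\preceq1$. For the sets $Z$ under consideration we obtain
\[
P_Z=\Phi(\xi)/\psi(\xi),\qquad\psi(\xi)>0,
\]
where $\psi$ and the entries of $\Phi$ are fixed polynomials of degree $M^{O(1)}$.

Fix a reference sample in $\cS$, with associated vector $w^0$. If $Z$ lies in the contact set of some $b\in\cS$, then \eqref{eq:pin} and Lemma~\ref{lm:mono} give $|P_Zw^0|=|P_Z(w^0-w)|\le\omega$. Label such a $Z$ by the signs at $\xi$ of the polynomials
\[
\Phi_{xy}-jN^{-1/2}\psi\quad(|j|\le\sqrt N+1),\qquad\quad(\Phi w^0)_x-jN^{-1}\psi\quad(|j|\le N\omega+1),
\]
where $x,y$ range over the cells and $j$ over the integers. There are at most $M^{O(1)}\sqrt N$ of these polynomials, and hence at most $(M^{O(1)}\sqrt N)^q$ labels. A label determines the entries of $P_Z$ to within $N^{-1/2}$, and those of $P_Zw^0$ to within $N^{-1}$. Two such sets $Z,Z_0$ with the same label therefore satisfy
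\begin{equation}\label{eq:label}
\|P_Z-P_{Z_0}\|_{\mathrm{op}}\preceq N^{-1/2},\qquad|(P_Z-P_{Z_0})w^0|\preceq N^{-1}.
\end{equation}

\medskip\noindent\textbf{Step 4: crowded contact sets are unlikely.}
Keep the choices of Step 3 and fix a label that occurs. Let $\cB$ consist of the samples in $\cS$ whose contact set contains a minimal crowded set with these choices and this label. Let $Z_0$ be one such set. For $b\in\cB$, with its own set $Z$, we have $P_Zw=0$. Hence
\[
P_{Z_0}w=(P_{Z_0}-P_Z)(w-w^0)+(P_{Z_0}-P_Z)w^0 .
\]
By \eqref{eq:label} and Lemma~\ref{lm:mono}, $|P_{Z_0}w|\preceq1/N$. By \eqref{eq:pin}, $|P_{Z_0}\tau|\le1/N$. Lemma~\ref{lm:anti} thus applies with $H=H_{Z_0}$ and $\Gamma=M^{O(1)}$. With \eqref{eq:dim} it gives
\[
{\Pr}'(\cB)\le\big(M^{O(1)}/\sqrt N\big)^{q+k/2}.
\]
Now sum over the $(M^{O(1)}\sqrt N)^q$ labels, the $kJ^k$ choices, and $k>16$. The factors $N^{\pm q/2}$ cancel, and $q\le dk$. Every crowded set contains a minimal one, so
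\[
{\Pr}'(b\in\cS,\ Z^*\text{ contains a crowded set})\le\sum_{k>16}\big(M^{O(1)}N^{-1/4}\big)^k\le\sum_{k>16}N^{-k/8}\le\frac1{2N}.
\]
Average over the thin counts and add \eqref{eq:typ}. With probability at least $1-1/N$, the sample is typical and $Z^*$ contains no crowded set.

\medskip\noindent\textbf{Step 5: support and uniqueness.}
On this event, every finite subset of $Z^*$ has at most
\[
\kappa\left(\binom{m+d}{d}+r\binom{m'+d}{d}\right)
\]
points. So $Z^*$ is finite and obeys the same bound, which gives the stated bound on the support.

Let $\nu$ be the difference of two stable fixed points. It is a signed measure on $Z^*$, and $\int F_x\,d\nu=0$ for every observed cell $x$.

Suppose first that $t^*\in Z^*$ is not a vertex of $\Theta$. Then some group has two categories $a,a'$ with positive probability at $t^*$, and we may assume that $a$ is not the omitted one. The coordinates $x_a$ of the thin cells lie in $r$ intervals of $s$ integers. By \eqref{eq:room}, some run $j,\dots,j+\Lambda$ in $\{0,\dots,L\}$ avoids all these intervals. In each other group $g$, choose a category $a_g$ with positive probability at $t^*$. Put
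\[
\mu(t)=t_a^{\,j}\;t_{a'}^{\,L-\Lambda-j}\prod_{\text{other }g}t_{a_g}^{\,L-\Lambda},
\]
so that $\mu(t^*)>0$.

By Step 1, some $Q\in\Pi_\Lambda$ equals one at $t^*$ and vanishes on the rest of $Z^*$. This $Q$ is a linear combination of the cell probabilities of the model with $\Lambda$ trials. Hence $\mu Q$ is a linear combination of functions $F_x$ with $j\le x_a\le j+\Lambda$. All these cells are thick, and therefore observed. It follows that
\[
0=\int\mu Q\,d\nu=\mu(t^*)\,\nu(\{t^*\}).
\]

So $\nu$ is carried by vertices of $\Theta$. At a vertex, $F(t)$ is the coordinate vector of a single cell $x$, and distinct vertices have distinct cells. If the vertex is in $Z^*$, then $w_x=1$, so its cell is observed. The equation $\int F_x\,d\nu=0$ then says that $\nu$ has no mass there. Hence $\nu=0$. \qed

\subsection{Proof of Corollary~\ref{cor:tables}}

Draw $f$ uniformly from $\Delta_{I-1}$, and then sample from $f$. The resulting table is uniformly distributed among those with total $N$. Let $C'$ be the constant $C$ of Theorem~\ref{th:counts}, and put $\eta=N^{-1/(2C')}$. For $C$ large, every cell has $\max_\Theta F_x\ge1/I\ge\eta$. A thin cell therefore exists with probability at most $\Pr(\min_xf_x<\eta)\le I^2\eta$. Otherwise Theorem~\ref{th:counts} applies with $r=s=1$, provided $C$ is large and $c$ is small. The fraction in question is at most $I^2\eta+1/N\le N^{-c}$. \qed

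\subsection{Proof of Theorem~\ref{th:sharp}}

Here $f_x=1/I$ for all $x$, so no cell is thin for $\eta=1/I$.

(i) Theorem~\ref{th:counts} applies with $r=s=1$. On the event of its Step 4, the sample is typical, and the stable fixed point $\bar\pi$ is unique and satisfies the upper bound. Since $f$ is a mixture, Lemma~\ref{lm:ml} gives
\[
D_{KL}(\beta\,\|\,\tau)\le D_{KL}(\beta\,\|\,f)\le\sum_x(\beta_x-f_x)^2/f_x\le I^2\sigma^2 .
\]
By Pinsker's inequality and the triangle inequality, $\sum_x|\tau_x-f_x|\le3I\sigma$.

We now adapt the classical lower bound on the number of nodes of a cubature formula \cite{Str}. Let $j=\lfloor\sqrt{L\log N/(16C_0)}\rfloor$, so that $2j\le L$ for $c$ small. Suppose that $\bar\pi$ has fewer than $\binom{j+d}{d}$ atoms. Then some $Q\in\Pi_j$ with $\|Q\|=1$ vanishes at all of them. Write $Q^2=Bu$ with $u\in U_{2j}$. By Lemma~\ref{lm:spec}(a) and (c),
\[
\|u\|\le N^{1/4}\|Q^2\|\le C_0L^dN^{1/4}.
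\]
Since $\max_x|u_x|\le\sqrt I\,\|u\|$, we obtain
\[
1=\int Q^2\,d(G_0-\bar\pi)=\ip{u}{f-\tau}\le3C_0I^{3/2}L^dN^{-1/4}\sqrt{\log N}.
\]
This is false when $N\ge L^C$ and $C$ is large. So $\bar\pi$ has at least $\binom{j+d}{d}\ge(j+1)^d/d!$ atoms, which is the lower bound.

(ii) By Hoeffding's inequality, with probability at least $1-2I/N^2\ge1-1/N$, the vector $y=I\beta-\mathbf 1$ has $\|y\|\le I\sigma$. Let $Q\in\mathcal V$ solve $B^*Q=y$. The inverses of $B$ and $B^*$ have the same norm, so Lemma~\ref{lm:spec}(a) and (c) give
\[
\sup_\Theta|Q|\le C_0L^de^{C_0L}I\sigma\le\tfrac12
\]
when $N\ge e^{CL}$ and $C$ is large.

Choose a nonzero polynomial $Q_1$ orthogonal to $\mathcal V$ in $L^2(G_0)$. For all sufficiently small $\epsilon$, the measure $(1+Q+\epsilon Q_1)\,dG_0$ is positive. Its integral of $F_x$ is $(1+y_x)/I=\beta_x$ for every cell $x$. Each of these measures is therefore a probability measure that fits the data exactly. By Lemma~\ref{lm:ml}, each is a stable fixed point. \qed

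\end{document}
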